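\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pitrue}{\tilde{\pi}_{\mathrm{true}}}
\allowdisplaybreaks

\begin{document}

\title{Truncated Age of Information Scheduling: A Short Proof of Asymptotic Optimality with Virtual Ages and a Counterexample with True Ages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the scheduling of $N$ power-constrained sensors over independent finite-state ergodic Markov channels, when at most $M=\theta N$ sensors may transmit per slot. Tang, Wang, Song and Song state that randomly truncating the requests of an optimal relaxed policy gives an average \textit{Age of Information} (AoI) within $\mathcal{O}(1/\sqrt N)$ of the optimum. Their policy has two readings, and we settle the statement for both. (1) Suppose requests are computed from virtual ages, namely those of the relaxed system started in steady state. Then the policy is feasible and within a factor $1+3/\sqrt M$ of the optimum. The additive gap is $\mathcal{O}(1/\sqrt N)$ for fixed $\theta$ if thresholds are bounded or power budgets are bounded below. The proof uses one identity, the AM--GM inequality and a variance bound. (2) Suppose requests are computed from the true ages. Then the statement is false: on a three-state channel the policy exceeds its power budget and its gap is $\Omega(N^{-2/5})$.
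\end{abstract}

\section{Introduction}
A controller that monitors many wireless sensors needs fresh data, but it has limited bandwidth and the sensors have limited power. Freshness is measured by the \textit{Age of Information} (AoI) \cite{kaul}. Tang, Wang, Song and Song \cite{tang} minimize it in two steps. They first impose the bandwidth limit only on average, which yields a separate request rule for each sensor. Whenever more than $M$ sensors request a slot, they then serve $M$ of them at random. Their main theorem \cite[Theorem 2]{tang} asserts that this truncated policy is within $\mathcal{O}(1/\sqrt N)$ of the optimum when $M/N$ is fixed.

The request rule depends on an age, and after a refusal there are two ages it could use:
\begin{itemize}
\item \textit{Virtual age:} the age in the relaxed system, which is reset by every request. The estimate of the number of requests in \cite[Appendix C]{tang} concerns this process in steady state.
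\item \textit{True age:} the AoI itself, which is reset only by a granted request. This is arguably the more literal reading of \cite[Section V]{tang}, and the same appendix uses it when refused sensors ask again.
\end{itemize}

Our contributions, for independent ergodic channels, are the following:
\begin{itemize}
\item We give a short proof of the theorem for virtual ages started in steady state. It yields the explicit factor $1+3/\sqrt M$ for all $N$, all such channels and all positive budgets, and it verifies the power constraints. The additive $\mathcal{O}(1/\sqrt N)$ bound follows under the bounded-threshold premise used in \cite{tang}. The proof needs no Bellman equation, threshold structure, Lagrange multiplier or auxiliary penalized policy.
\item We do not prove the theorem for true ages, because it is false for them. We give a counterexample with identical sensors, a unique relaxed optimum and thresholds at most $3$.
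\end{itemize}

The idea of the proof is that refusing a request merges two inter-request intervals, of lengths $g$ and $g'$. This adds exactly $gg'\le(g^2+g'^2)/2$ to the total AoI, which is less than the AoI the two intervals already carry. The loss can therefore be charged to the relaxed cost, however long the intervals are.

Section II discusses earlier work and Section III gives the model. Section IV constructs the relaxed policy. Section V states the main theorem, Section VI gives the counterexample, and Section VII concludes.

\textit{Notations:} We write $a^+=\max\{a,0\}$, and $\ind\{\cdot\}$ is the indicator of an event. AM--GM is the inequality of arithmetic and geometric means.

\section{Related Work}
The argument of \cite{tang}, which extends \cite{tangconf}, first derives a threshold structure through discounted value iteration. It uses the thresholds to assign a penalty to each refusal, sums a geometric series over repeated refusals, and bounds the mean deviation of the number of requests. Related arguments appear for other models in \cite{hatami,aggarwal}, about which we make no claim. We keep the geometric series and the mean deviation from \cite{tang}.

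The relaxation is due to Whittle \cite{whittle}, and driving a real system by virtual copies of the relaxed one is also a known idea. The closest work is the Follow-the-Virtual-Advice policy of Hong, Xie, Chen and Wang \cite{hong}. They prove an $\mathcal{O}(1/\sqrt N)$ gap for finite-state restless bandits under a synchronization assumption, using Little's law. They also give a bandit on which true states with random tie-breaking perform badly. Their bound involves the largest reward and the worst mean synchronization time, so it does not directly cover the unbounded AoI cost. Foussoul \textit{et al.} \cite{foussoul}, building on \cite{papa}, use virtual states with random offsets to obtain multiplicative guarantees for bandits with bounded payoffs.

What we add is the charging argument of Appendix A, which needs no bound on ages or synchronization times, and a counterexample inside the model of \cite{tang}.

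\section{System Model and Problem Formulation}
\subsection{Network Model}
There are $N$ sensors and the bandwidth is an integer $M$ with $1\le M<N$. Put $\theta=M/N$. The channel $q_n(t)\in\{1,\dots,Q\}$ of sensor $n$ is an ergodic (irreducible and aperiodic) Markov chain with transition probabilities $p^{(n)}_{q,q'}$ and steady-state law $\eta^n$. The channels are mutually independent, as is implicit in the deviation estimate of \cite{tang}.

Let $u_n(t)=1$ if sensor $n$ transmits in slot $t$, and $u_n(t)=0$ otherwise. A transmission in state $q$ always succeeds and uses power $\omega(q)>0$. Sensor $n$ has a budget $\mathcal{E}_n>0$. The function $\omega$ does not depend on $N$, and its maximum is $\omega_{\max}$.

\subsection{Age of Information}
The AoI starts from $x_n(1)=1$ and obeys
\[
x_n(t+1)=1+(1-u_n(t))\,x_n(t).
\]
The cost of a policy $\pi$ is
\[
J(\pi)=\limsup_{T\to\infty}\frac{1}{NT}\sum_{t=1}^T\sum_{n=1}^N\E_\pi[x_n(t)].
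\]

\subsection{Problem Formulation}
Policies may randomize and may use past and current states, but not future ones.
\begin{pb}[Hard bandwidth constraint]
Minimize $J(\pi)$ subject to $\sum_n u_n(t)\le M$ in every slot and
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E_\pi[u_n(t)\omega(q_n(t))]\le\mathcal{E}_n,\quad\forall n.
\]
\end{pb}
\begin{pb}[Relaxed bandwidth constraint]
Minimize $J(\pi)$ subject to the same power constraints and
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{n=1}^N\E_\pi[u_n(t)]\le M.
\]
\end{pb}
Let $J^*$ be the infimum in Problem 1. Every policy feasible for Problem 1 is feasible for Problem 2.

\section{Sensor-Level Scheduling under the Relaxation}
\subsection{The Linear Program}
Let $\mu^n_{x,q}$ stand for the fraction of slots in which sensor $n$ has age $x\ge1$ and channel $q$. Let $y^n_{x,q}$ stand for the fraction in which it also transmits. The linear program (LP) is
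\begin{subequations}\label{lp}
\begin{align}
J_R=\min\ &\frac1N\sum_{n,x,q}x\,\mu^n_{x,q}\\
\text{s.t. }&\mu^n_{1,q}=\sum_{x,q'}y^n_{x,q'}\,p^{(n)}_{q',q},\label{bal1}\\
&\mu^n_{x+1,q}=\sum_{q'}(\mu^n_{x,q'}-y^n_{x,q'})\,p^{(n)}_{q',q},\label{bal2}\\
&0\le y^n_{x,q}\le\mu^n_{x,q},\qquad\sum_{x,q}\mu^n_{x,q}=1,\label{prob}\\
&\sum_{x,q}y^n_{x,q}\,\omega(q)\le\mathcal{E}_n,\qquad\sum_{n,x,q}y^n_{x,q}\le M.\label{budget}
\end{align}
\end{subequations}
This is the program of \cite{tang} with the bandwidth constraint kept explicit and without the age cutoff $X_{\max}$, which is chosen there so as not to affect the optimum. The next lemma is the standard occupation-measure bound \cite{altman}. We prove it so that nothing rests on the lemmas of \cite{tang}.

\begin{lemma}\label{lem:lp}
The minimum in \eqref{lp} is attained, and $J(\pi)\ge J_R$ for every $\pi$ feasible for Problem 2. Moreover,
\begin{equation}\label{jr}
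J_R\le\frac1N\sum_{n=1}^N\max\Big\{\frac1\theta,\frac{\omega_{\max}}{\mathcal{E}_n}\Big\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
With $b_n=\min\{\theta,\mathcal{E}_n/\omega_{\max}\}$, the point $\mu^n_{x,q}=\eta^n_qb_n(1-b_n)^{x-1}$, $y^n=b_n\mu^n$ is feasible and gives \eqref{jr}.

A sequence of points satisfying \eqref{prob} with bounded objective has mass $\mathcal{O}(1/K)$ on ages above $K$, uniformly. So a subsequence converges in $\ell^1$, and by Fatou's lemma the objective does not increase in the limit. Applied to a minimizing sequence, this gives a minimizer.

If $J(\pi)<\infty$, apply the same fact to the expected fractions under $\pi$ in the first $T$ slots. They satisfy \eqref{bal1} and \eqref{bal2} up to $1/T$, and \eqref{budget} in the limit. The limit point is thus feasible, with objective at most $J(\pi)$.
\end{IEEEproof}

\subsection{The Relaxed Policy}
Fix any minimizer, and put $\xi^n_{x,q}=y^n_{x,q}/\mu^n_{x,q}$ where $\mu^n_{x,q}>0$. Each sensor has a \textit{virtual age} $\hat x_n(t)$. In slot $t$ it makes a \textit{request}, written $s_n(t)=1$, with probability $\xi^n_{\hat x_n(t),q_n(t)}$, using its own random coins. Otherwise $s_n(t)=0$. Then
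\[
\hat x_n(t+1)=1+(1-s_n(t))\,\hat x_n(t).
\]
The relaxed policy $\pi_R^*$ grants every request.

Suppose first that the channels start in steady state. Summing \eqref{bal1} and \eqref{bal2} over the ages shows that $\mu^n$ has channel marginal $\eta^n$. So the controller can draw $\hat x_n(1)$, given $q_n(1)$, such that the pair has law $\mu^n$. By the same equations it has this law in every slot. The request processes of different sensors are therefore independent, and for every $t$,
\begin{subequations}\label{facts}
\begin{gather}
\Pr(s_n(t)=1)=a_n:=\sum_{x,q}y^n_{x,q},\qquad\sum_na_n\le M,\label{f1}\\
\E[s_n(t)\omega(q_n(t))]\le\mathcal{E}_n,\label{f2}\\
\frac1N\sum_n\E[\hat x_n(t)]=J_R.\label{f3}
\end{gather}
\end{subequations}

Other initial channel states are handled by Doeblin's coupling. The controller feeds the request rule with a stationary copy of the channel, which moves independently until it meets $q_n$ and follows $q_n$ afterwards. By ergodicity they meet almost surely. The only change in \eqref{facts} is an $o(1)$ term in \eqref{f2} as $t\to\infty$, which does not affect average power.

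Under $\pi_R^*$ we have $x_n\le\hat x_n$, so $\pi_R^*$ solves Problem 2 and $J(\pi_R^*)=J_R$. The random initial virtual ages are not specified in \cite{tang}, but some such step is needed. If the rule is to update every $1/\theta$ slots and all virtual ages start at $1$, the sensors always request together.

\section{Multi-Sensor Scheduling with Hard Bandwidth Constraint}
The truncated policy $\tilde\pi$ treats the requests $s_n(t)$ of Section IV-B as in \cite{tang}:
\begin{itemize}
\item If there are at most $M$ requests, all are granted.
\item Otherwise $M$ of them are granted, chosen uniformly with fresh randomness, and the others are refused.
\end{itemize}
Refusals do not affect the virtual ages. The cost $J(\tilde\pi)$ is always measured with the true AoI.

\begin{theorem}\label{thm:main}
For independent ergodic channels and positive budgets, the policy $\tilde\pi$ with stationary virtual ages is feasible for Problem 1, and
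\begin{equation}\label{main}
J_R\le J^*\le J(\tilde\pi)\le\Big(1+\frac{3}{\sqrt M}\Big)J_R.
\end{equation}
Thus its relative gap is at most $3/\sqrt{\theta N}$. For fixed $\theta$, the additive gaps $J(\tilde\pi)-J^*$ and $J(\tilde\pi)-J(\pi_R^*)$ are $\mathcal{O}(1/\sqrt N)$ whenever $J_R$ is bounded in $N$. This holds if the thresholds of $\pi_R^*$ are bounded uniformly in $n$ and $N$, as is taken in \cite[Appendix C]{tang}. It also holds if the budgets are bounded away from zero.
\end{theorem}
\begin{IEEEproof}
At most $M$ sensors transmit per slot, and $u_n\le s_n$ together with \eqref{f2} gives the power constraints. Feasibility and Lemma \ref{lem:lp} give the first two inequalities in \eqref{main}. The third is proved in Appendix A. Finally, $J_R$ is at most the largest threshold, since no age under $\pi_R^*$ exceeds it, and \eqref{jr} covers budgets bounded away from zero.
\end{IEEEproof}

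\section{A Counterexample for True Ages}
Let $\pitrue$ use the same random truncation, but let sensor $n$ request with probability $\xi^n_{x_n(t),q_n(t)}$. Refusals can now take a sensor outside the support of $\mu^n$. We complete the rule exactly as in \cite[Section V-A]{tang}: $\xi^n_{x,q}=1$ if $\mu^n_{x,q}=0$, or $\xi^n_{x-1,q}=1$, or $x\ge X_{\max}$.

Take $N$ identical sensors, with $N$ a multiple of $5$, $M=2N/5$ and any $X_{\max}\ge3$. Let the channels be independent and start in steady state, with
\begin{equation}\label{example}
\mathbf{P}=\begin{bmatrix}0&\frac12&\frac12\\0&0&1\\1&0&0\end{bmatrix},\quad\omega=(1,6,6),\quad\mathcal{E}_n=\frac25.
\end{equation}
The cheap state $1$ recurs after two or three slots, so the chain is ergodic. Its steady-state law is $(\frac25,\frac15,\frac25)$.

\begin{theorem}\label{thm:counter}
In the network \eqref{example}, the LP has a unique minimizer, and $\pitrue$ requests exactly when $x_n(t)\ge q_n(t)$. This policy violates the power constraints for every such $N$. There is also a constant $c>0$ such that, for all large such $N$,
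\[
J(\pitrue)-J^*\ge c\,N^{-2/5}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix B. The mechanism is that a refused sensor usually asks again at once and still keeps its next regular request. Refusals then accumulate as in a critically loaded queue.
\end{IEEEproof}

The example locates the gap in \cite[Appendix C]{tang}. That proof bounds the truncated policy by a penalized one whose excess requests are counted under $\pi_R^*$. Here the mean excess per slot is $\mathcal{O}(\sqrt N)$ under $\pi_R^*$, but $\Omega(N^{3/5})$ under $\pitrue$.

\section{Conclusions}
For independent ergodic channels, random truncation with stationary virtual ages respects all constraints and loses at most a factor $1+3/\sqrt M$. With true ages, both feasibility and the $\mathcal{O}(1/\sqrt N)$ rate can fail. We have not determined whether the AoI gap with true ages always tends to zero at some slower rate.

\appendices
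\section{Proof of the Upper Bound in Theorem \ref{thm:main}}
\begin{IEEEproof}
Fix a sensor $n$ and a horizon $T$, and condition on the request process $s_n$. Let $t_1<\dots<t_{K-1}$ be its request slots before $T$. Put $t_0=0$, $t_K=T$ and $g_j=t_j-t_{j-1}$. For $i<j$, let $F_{ij}$ be the event that the requests at $t_i,\dots,t_{j-1}$ are all refused.

\textit{The cost of refusals.} For $t_{j-1}<t\le t_j$, the time since the last granted request (or since $t_0$) is
\[
x_n(t)=t-t_{j-1}+\sum_{i=1}^{j-1}g_i\,\ind\{F_{ij}\}.
\]
Summing over $t$ gives
\begin{equation}\label{identity}
\sum_{t=1}^Tx_n(t)=Z+\sum_{1\le i<j\le K}g_ig_j\,\ind\{F_{ij}\},
\end{equation}
where $Z=\frac12\sum_jg_j(g_j+1)\le\sum_{t=1}^T\hat x_n(t)$ is the total AoI without refusals. By AM--GM, for each $k\ge1$,
\begin{equation}\label{pairs}
\sum_ig_ig_{i+k}\le\sum_jg_j^2\le2Z.
\end{equation}

\textit{The probability of refusals.} Let $S(t)=\sum_{m\ne n}s_m(t)$. Given the request processes of all sensors, a request of sensor $n$ in slot $t$ is refused with probability
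\[
r(t)=\Big(1-\frac{M}{S(t)+1}\Big)^+,
\]
independently across slots. The process $S(\cdot)$ is independent of $s_n$. By \eqref{f1} and the independence of the sensors, $(S(t),r(t))$ has the same law in every slot. Write $(S,r)$ for a pair with this law. With $k=j-i$, AM--GM gives
\begin{equation}\label{runs}
\Pr(F_{ij}\mid s_n)=\E\prod_{l=i}^{j-1}r(t_l)\le\frac1k\sum_{l=i}^{j-1}\E[r(t_l)^k]=\E[r^k].
\end{equation}

\textit{Summation.} The variable $S$ is a sum of independent Bernoulli variables, so $\operatorname{Var}S\le\E S\le M$. Hence $\E(S-M)^+\le\frac12\E|S-\E S|\le\frac12\sqrt M$, and
\begin{equation}\label{series}
\sum_{k\ge1}\E[r^k]=\E\frac{r}{1-r}=\frac{\E(S+1-M)^+}{M}\le\frac{3}{2\sqrt M}.
\end{equation}
Inserting \eqref{pairs}--\eqref{series} into \eqref{identity},
\[
\E\Big[\sum_{t=1}^Tx_n(t)\,\Big|\,s_n\Big]\le Z+2Z\sum_{k\ge1}\E[r^k]\le\Big(1+\frac3{\sqrt M}\Big)Z.
\]
Take expectations, sum over $n$, divide by $NT$ and use \eqref{f3}.
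\end{IEEEproof}

\section{Proof of Theorem \ref{thm:counter}}
\begin{IEEEproof}
We twice use the following inequality for integers $x\ge1$:
\begin{equation}\label{age}
x\ge3-2\cdot\ind\{x=1\}-\ind\{x=2\}+\ind\{x\ge4\}.
\end{equation}

\textit{The LP solution.} Consider one sensor. Since $\omega\ge1$, its rate $a=\sum_{x,q}y_{x,q}$ is at most $2/5$. Ages $1$ and $2$ each have mass at most $a$, so by \eqref{age} the mean age is at least $3-3a\ge9/5$.

Equality forces $a=2/5$. The power constraint then puts all transmissions in state $1$, and since $\eta_1=2/5$, every visit to state $1$ is used. The balance equations now determine $\mu$. It has mass $1/5$ at each of
\[
(x,q)=(1,2),\ (2,3),\ (3,1),\ (1,3),\ (2,1).
\]
This point is feasible and has mean age $9/5$. So it is the unique minimizer, $J_R=9/5$, and the completed rule is $\xi_{x,q}=\ind\{x\ge q\}$.

From now on the policy is $\pitrue$. In slot $t$, let $A(t)$ be the number of channels in state $1$, $R(t)$ the number of requests, and $D(t)=(R(t)-M)^+$ the number of refusals. The variable $A(t)$ is binomial with mean $M$. Put
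\[
d=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E D(t).
\]

\textit{Power.} Every sensor in state $1$ requests. Let $G(t)\ge(A(t)-M)^+$ be the number of them that are refused. Each of these moves to state $2$ with probability $1/2$. It then requests again and is served with probability at least $M/N=2/5$. The expected total power in slot $t+1$ is thus at least
\[
M-\E G(t+1)+6\cdot\tfrac15\,\E G(t).
\]
Its long-run average is at least $M+\frac15\E(A(1)-M)^+$, which exceeds $M=\sum_n\mathcal{E}_n$.

\textit{Refusals increase the AoI.} For $t\ge3$, at most $M$ sensors have age $1$ and at most $M$ have age $2$. So at least $N/5$ have age $3$ or more. All of these request, and each is refused with conditional probability at least $D(t)/N$. The expected number with age at least $4$ in slot $t+1$ is therefore at least $\E D(t)/5$. By \eqref{age},
\begin{equation}\label{gap}
J(\pitrue)\ge\frac95+\frac{d}{5N}.
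\end{equation}

\textit{Refusals accumulate.} Call a request \textit{regular} if it is made in state $1$ at age at least $2$. Let $B(t)$ be the number of irregular requests, and $L(t)$ the number of those that are refused. A sensor whose regular request is refused leaves state $1$ with age at least $3$, so it requests again. Hence $R(t+1)\ge A(t+1)+D(t)-L(t)$, and
\begin{equation}\label{queue}
D(t+1)\ge D(t)+A(t+1)-M-L(t).
\end{equation}

Let $t\ge4$. The last visit of any channel to state $1$ before $t$ lies in $\{t-3,t-2,t-1\}$. If the sensor was served then, it next passes through $(1,2),(2,3),(3,1)$ or through $(1,3),(2,1)$, so its next request is regular. Therefore $B(t)\le D(t-1)+D(t-2)+D(t-3)$. Given the states in slot $t$, the mean of $L(t)$ is at most $B(t)D(t)/M$. By Jensen's inequality and AM--GM,
\begin{equation}\label{leak}
\E\sqrt{L(t)}\le\frac{\E[B(t)+D(t)]}{2\sqrt M}\le\frac1{2\sqrt M}\sum_{k=0}^3\E D(t-k).
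\end{equation}

Let $\ell=\lceil N^{1/5}\rceil$ and $W_t=\sum_{i=1}^\ell(A(t+i)-M)$. Iterating \eqref{queue} and using subadditivity of the square root,
\[
\sqrt{W_t^+}\le\sqrt{D(t+\ell)}+\sum_{i=0}^{\ell-1}\sqrt{L(t+i)}.
\]
The law of $W_t$ does not depend on $t$. Take expectations and average over $t$, using \eqref{leak} and Jensen's inequality:
\begin{equation}\label{window}
\E\sqrt{W_0^+}\le\sqrt d+\frac{2\ell d}{\sqrt M}.
\end{equation}

\textit{The size of $W_0$.} For one channel, put $h(1)=0$, $h(2)=2$ and $h(3)=1$. Then
\[
h(q(t+1))-h(q(t))=\tfrac52\big(\ind\{q(t)=1\}-\tfrac25\big)+\epsilon_t,
\]
where $\epsilon_t=\pm\frac12$ by a fresh fair coin if $q(t)=1$, and $\epsilon_t=0$ otherwise. The $\epsilon_t$ are uncorrelated with variance $1/10$. Telescoping shows that the number of visits to state $1$ in $\ell$ slots has variance $(2/125+o(1))\ell$.

Thus $W_0$ is a sum of $N$ independent centered variables with this variance, each bounded by $\ell=o(\sqrt{N\ell})$. Lindeberg's condition holds, so $W_0/\sqrt{N\ell}$ converges in law to a centered normal variable of variance $2/125$. The left side of \eqref{window} is therefore at least $c_1N^{3/10}$ for large $N$, with $c_1>0$ an absolute constant.

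Write $d=\delta N^{3/5}$. Dividing \eqref{window} by $N^{3/10}$ gives $c_1\le\sqrt\delta+c_2\delta$ for an absolute constant $c_2$. So $\delta$ is bounded away from zero, and \eqref{gap} gives $J(\pitrue)\ge\frac95+\Omega(N^{-2/5})$. Theorem \ref{thm:main} gives $J^*\le\frac95+\mathcal{O}(N^{-1/2})$, and the claim follows.
\end{IEEEproof}

\begin{thebibliography}{10}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \textit{Proc. IEEE INFOCOM}, 2012.
\bibitem{tang} H.~Tang, J.~Wang, L.~Song, and J.~Song, ``Minimizing age of information with power constraints: Multi-user opportunistic scheduling in multi-state time-varying channels,'' arXiv:1912.05947, 2019.
\bibitem{tangconf} H.~Tang, J.~Wang, L.~Song, and J.~Song, ``Scheduling to minimize age of information in multi-state time-varying networks with power constraints,'' in \textit{Proc. Allerton Conf.}, 2019, arXiv:1908.01334.
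\bibitem{hatami} M.~Hatami, M.~Leinonen, Z.~Chen, N.~Pappas, and M.~Codreanu, ``On-demand AoI minimization in resource-constrained cache-enabled IoT networks with energy harvesting sensors,'' arXiv:2201.12277, 2022.
\bibitem{aggarwal} S.~Aggarwal, M.~A.~uz~Zaman, M.~Bastopcu, and T.~Ba\c{s}ar, ``Weighted age of information based scheduling for large population games on networks,'' arXiv:2209.12888, 2022.
\bibitem{whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \textit{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.
\bibitem{hong} Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, ``Restless bandits with average reward: Breaking the uniform global attractor assumption,'' in \textit{Proc. NeurIPS}, 2023, arXiv:2306.00196.
\bibitem{foussoul} A.~Foussoul, V.~Goyal, O.~Papadigenopoulos, and A.~Zeevi, ``Last switch dependent bandits with monotone payoff functions,'' arXiv:2306.00338, 2023.
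\bibitem{papa} O.~Papadigenopoulos, C.~Caramanis, and S.~Shakkottai, ``Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret,'' arXiv:2205.14790, 2022.
\bibitem{altman} E.~Altman, \textit{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\end{thebibliography}

\end{document}
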